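# Maximum-Margin Clustering of Gaussian Mixtures: Optimal Recovery, Transduction and Tightness of the Semidefinite Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum-margin clustering and the transductive SVM label unlabeled points so that the resulting classes are separated by the widest margin. Both have been in use for two decades, but little is known about what they recover in high dimensions, where every labeling is linearly separable. Does the widest margin single out the true classes? Does the standard semidefinite relaxation find it?

We answer these questions for $n$ samples from the Gaussian mixture $x=\pm\eta+q$, $q\sim\mathcal N(0,I_p)$, in terms of the signal-to-noise ratio $S=\|\eta\|^4/(\|\eta\|^2+p/n)$. First, under a mild restriction on $n/p$, the hard-margin solution mislabels at most a fraction $e^{-(1-o(1))S/2}$ of the points, which is the minimax rate. In every dimension it recovers all labels down to the information-theoretic threshold $S=2\log n$. The transductive SVM does the same from a single labeled point. Second, we find the sharp threshold for tightness of the relaxation when $p=n^{a+o(1)}$, $a>0$. It equals $2\log n$ for $a\ge1$. For $0<a<1$ it is strictly larger, and it peaks at $\frac{32}{9}\log n$ when $a=5/9$.

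## 1 Introduction

### 1.1 Motivation

The support vector machine (SVM) separates labeled data by the widest possible margin. Vapnik (1998) proposed to use the same principle when labels are missing, by maximizing the margin over the unknown labels as well. With some labels given, this is the transductive SVM (see also Joachims, 1999). With none given, it is maximum-margin clustering (Xu et al., 2004). The optimization is NP-hard (Karnin et al., 2012), and a standard remedy is semidefinite relaxation (De Bie and Cristianini, 2003; Xu et al., 2004).

Whether the margin of unlabeled data is a reliable guide was questioned early on by Zhang and Oles (2000). The doubt is most serious in high dimensions. When $p\ge n$, all $2^n$ labelings of a generic sample are separable, and for large enough $p$ their margins agree to first order. Moreover, the hard margin is governed by the points closest to the boundary, whose labels are the least certain.

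Other clustering principles are by now well understood. For the two-component Gaussian mixture, Ndaoud (2022) determined the minimax error and the threshold for exact recovery in every dimension, and showed that a spectrally initialized Lloyd iteration attains them. The threshold is also attained by the semidefinite relaxation of $K$-means (Chen and Yang, 2021) and by a spectral method (Abbe et al., 2022). To our knowledge, no comparable result is known for margin maximization. This leaves the following questions open: *Does the labeling with the widest margin recover the true classes in high dimensions? Does it lose anything against the best possible estimator? When does the relaxation solve the NP-hard problem exactly?*

### 1.2 Contributions and novelty

We answer these questions for the isotropic two-component Gaussian mixture and the hard margin, which has no tuning parameter.

*(i) Optimal clustering (Section 3).* Maximum-margin clustering attains the minimax error exponent, including its constant. It achieves exact recovery at the information-theoretic threshold in every dimension.

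*(ii) Optimal transduction (Section 3).* Under a separability condition, the error bound holds simultaneously for every labeling whose margin is at least that of the true one. It therefore covers the transductive SVM, and any side constraint that the true labels satisfy.

*(iii) A sharp threshold for the relaxation (Section 4).* We determine when the relaxation of Xu et al. (2004) is tight. It is tight down to the information-theoretic threshold when $p\ge n^{1-o(1)}$. When $p=n^{a+o(1)}$ with $0<a<1$, there is an explicit window in which the maximum-margin labeling is exactly correct but the relaxation has no rank-one solution.

Two arguments carry these results. The first compares the true labeling with one that differs from it on a set $T$. We show that the margin changes available on $T$ at a given cost form an almost round ball. The comparison then reduces to comparing two Euclidean lengths, and neither margin has to be computed. The second is a leave-one-out analysis that identifies all $n$ dual variables of the hard-margin SVM uniformly. Uniformity is needed because the single largest dual variable decides whether the relaxation is tight. Section 6 discusses related work and the origin of the tools.

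**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $\circ$ is the entrywise product, and $x_+=\max(x,0)$ acts entrywise. For $g\sim\mathcal N(0,1)$ put $\bar\Phi(s)=\mathbb P(g>s)$ and $\Psi(s)=\mathbb E(g-s)_+$. All limits are as $n\to\infty$, with $p$ and $\eta$ depending on $n$. An event holds *with high probability* (w.h.p.) if its probability tends to one, and *with overwhelming probability* (w.o.p.) if its probability is $1-n^{-\omega(1)}$. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

## 2 Learning model

### 2.1 Data model

Let $p\ge2$, and let $y\in\{\pm1\}^n$ be an arbitrary fixed label vector. We observe
$$x_i=y_i\eta+q_i,\qquad q_i\overset{\rm iid}{\sim}\mathcal N(0,I_p),\qquad i\in[n].$$
In matrix form $X=y\eta^\top+Q$, with Gram matrix $G=XX^\top$. Our results are stated in terms of
$$\Delta=\|\eta\|,\qquad r=\sqrt{\Delta^2+p/n},\qquad S=\frac{\Delta^4}{r^2},\qquad t=\sqrt{2\,(\log(n/p))_+}\,.$$
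The margin of the true labeling will turn out to be about $r-t$, provided that
$$\limsup_{n\to\infty}\ t/\Delta<1. \tag{1}$$
We call (1) the *separability condition*. It holds whenever $p\ge cn$ and $S\to\infty$. Since $\Delta^2\ge S$, it also holds for every $p$ when $S\ge(2+c)\log n$.

### 2.2 Training algorithms

The margin of a labeling $z\in\{\pm1\}^n$ is
$$\kappa(z)=\max_{\|u\|\le1}\ \min_{i\in[n]}\ z_i\,x_i^\top u .$$
*Maximum-margin clustering* returns a maximizer of $\kappa$. Given the labels on a set $\mathcal L\subset[n]$, the *transductive SVM* maximizes $\kappa(z)$ subject to $z_i=y_i$ for $i\in\mathcal L$. As in Xu et al. (2004) and Karnin et al. (2012), hyperplanes pass through the origin.

By SVM duality, $\kappa(z)^{-2}=\sup_{\alpha\ge0}\{2\cdot\mathbf 1^\top\alpha-\alpha^\top(G\circ zz^\top)\alpha\}$. Xu et al. (2004) replace $zz^\top$ by a correlation matrix. With a hard margin and no class-balance constraint, their relaxation is
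$$\min_{M\succeq0,\ \operatorname{diag}(M)=\mathbf 1}\ \ \sup_{\alpha\ge0}\ \big\{2\cdot\mathbf 1^\top\alpha-\alpha^\top(G\circ M)\alpha\big\}. \tag{2}$$
It is convenient to use an equivalent program in feature space:
$$\min_{W\succeq0}\ \operatorname{tr}W\quad\text{subject to}\quad x_i^\top Wx_i\ge1,\ \ i\in[n]. \tag{3}$$

**Lemma 1.** *Programs (2) and (3) have the same value. If $M$ solves (2) and $\alpha$ attains the inner supremum, then $X^\top\operatorname{diag}(\alpha)M\operatorname{diag}(\alpha)X$ solves (3).*

*Proof.* Write $M_{ij}=v_i^\top v_j$ with unit vectors $v_i$. By SVM duality for the features $x_iv_i^\top$, the inner supremum equals $\min\{\|B\|_F^2: x_i^\top Bv_i\ge1\ \forall i\}$. When finite, this minimum is attained at $B=\sum_i\alpha_ix_iv_i^\top$. For any feasible $B$, the matrix $BB^\top$ is feasible in (3) and has trace $\|B\|_F^2$. Conversely, if $W=BB^\top$ is feasible in (3), then $B$ is feasible for the choice $v_i=B^\top x_i/\|B^\top x_i\|$. ∎

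Restricted to rank-one matrices, (3) is maximum-margin clustering. We write $w_{\rm SVM}$ for the minimizer of $\|w\|$ subject to $y_ix_i^\top w\ge1$ for all $i$. This is the SVM trained with all the true labels.

### 2.3 Clustering error

With $d_H$ the Hamming distance, the error of a labeling is
$$\operatorname{err}(z)=\tfrac1n\min\{d_H(z,y),\,d_H(-z,y)\}.$$
Our benchmark is the lower bound of Ndaoud (2022). For every estimator, the worst-case expected error over all $y$ and all means of norm at least $\Delta$ is at least $c\,\bar\Phi\big((1+o(1))\sqrt S\big)$. When $S\to\infty$, this is $e^{-(1+o(1))S/2}$. In particular, the expected number of mistakes cannot tend to zero when $S\le(2-c)\log n$.

## 3 Optimality of maximum-margin labelings

Our first theorem says that only labelings close to the truth can match its margin.

**Theorem 1.** *Assume $S\to\infty$ and the separability condition (1). For every fixed $\varepsilon>0$, with high probability, every $z\in\{\pm1\}^n$ with $\kappa(z)\ge\kappa(y)$ satisfies*
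$$\operatorname{err}(z)\le e^{-(1-\varepsilon)S/2}. \tag{4}$$

An error below $1/n$ is zero, which gives the following.

**Corollary 1.1 (Exact recovery).** *If $S\ge(2+c)\log n$ for a constant $c>0$, then, for any sequence of dimensions, with high probability $y$ and $-y$ are the only maximizers of $\kappa$.*

**Corollary 1.2 (Transduction).** *Under the assumptions of Theorem 1, suppose that $|\mathcal L|\ge ne^{-(1-c)S/2}$ for a constant $c>0$. For every fixed $\varepsilon>0$, with high probability the transductive SVM output $\hat z$ satisfies $d_H(\hat z,y)\le ne^{-(1-\varepsilon)S/2}$. In the setting of Corollary 1.1, one labeled point suffices for $\hat z=y$.*

*Proof.* Take $\varepsilon<c$. The labeling $y$ is feasible, so (4) applies to $\hat z$. Since $d_H(-\hat z,y)\ge|\mathcal L|>n\operatorname{err}(\hat z)$, the minimum in $\operatorname{err}(\hat z)$ is attained by $\hat z$. The last claim follows from Corollary 1.1. ∎

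The ratio $S$ counts all $n$ points, labeled or not. For example, let $p=n^2$ and $\Delta^4=3n\log n$. Then $S\sim3\log n$, and the transductive SVM labels every point correctly. The same ratio computed from $\sqrt n$ labeled points alone tends to zero.

When (1) fails, the true classes need not be separable. The widest empty slab still gives the optimal rate.

**Theorem 2.** *Assume $S\to\infty$ and $\log(1+t)=o(S)$. For every fixed $\varepsilon>0$, with high probability every maximizer of $\kappa$ satisfies (4).*

The assumption excludes only sequences along which $n/p$ is at least doubly exponential in $S$.

## 4 Tightness of the semidefinite relaxation

We now work at the scale of exact recovery:
$$\frac{S}{2\log n}\to\gamma^2,\quad \gamma\in(1,\infty),\qquad\qquad \frac{\log p}{\log n}\to a\in(0,\infty]. \tag{5}$$
The information-theoretic threshold is $\gamma=1$. Define
$$b=\sqrt{(1-a)_+},\qquad \gamma_\star=\frac{1+b+\sqrt{(1-b)(1+3b)}}{2}.$$

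**Theorem 3.** *Assume (5).*

*(a) If $\gamma>\gamma_\star$, then with high probability $w_{\rm SVM}w_{\rm SVM}^\top$ is the unique solution of (3).*

*(b) If $1<\gamma<\gamma_\star$, then with high probability the value of (2) and (3) is strictly smaller than $\min_z\kappa(z)^{-2}$. In particular, neither program has a rank-one solution.*

In case (a), a convex program that sees no labels returns the fully supervised SVM up to sign, and hence all the labels up to sign. By Lemma 1, they can be read off from any solution of (2).

The threshold on $S$ is $2\gamma_\star^2\log n$. It is not monotone in the dimension, and it is largest at $a=5/9$.

| $a$ | $\downarrow0$ | $1/4$ | $5/9$ | $3/4$ | $\ge1$ |
|---|---|---|---|---|---|
| $2\gamma_\star^2$ | $2$ | $\approx3.28$ | $32/9$ | $\approx3.43$ | $2$ |

**Remark 1 (Source of the gap).** For $0<a<1$, the support vectors occupy a fraction $b/\gamma$ of the $p$ dimensions. This makes the SVM less responsive to a new constraint, and it inflates the dual variable of the most extreme point by the factor $(1-b/\gamma)^{-1}$. That inflation causes the gap. The $K$-means relaxation has no such window (Chen and Yang, 2021).

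**Remark 2 (Points outside the slab).** Suppose that the conclusion of Corollary 1.1 or Theorem 3(a) holds, and that an adversary adds any number of points $x$ with $|x^\top w_{\rm SVM}|\ge1$. The feasible set shrinks and the optimum stays feasible, so the recovered hyperplane does not change. In contrast, one sufficiently distant point can dominate the $K$-means objective.

## 5 Proofs outline

Complete proofs are in the Appendix. Multiplying each $x_i$ by $y_i$, we may assume $y=\mathbf 1$.

### 5.1 Proof sketch of Theorems 1 and 2

**Challenge.** Exact recovery requires comparing labelings that differ in one point. Their margins can differ by far less than the random fluctuation of either one, so separate estimates of the two margins do not suffice.

**Our approach.** A coarse argument shows that any competitive hyperplane is close to the normalized sample mean. Let $T$ be the set of points it mislabels, and condition on the other points. The perturbations that respect their constraints and a given norm budget form a convex set $V$, which is independent of the noise $Q_T$ on $T$. By the Dvoretzky–Milman theorem, $Q_TV$ is nearly a ball. Unless $T$ is as small as (4) allows, most of its points start on the correct side. Moving them to the correct side of the slab then takes a smaller ball than moving them to the wrong side, and hence a smaller budget.

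For Theorem 2, we construct a labeling with a small positive margin. An empty slab of that width must have its normal close to $\pm\eta/\Delta$.

### 5.2 Proof sketch of Theorem 3

Let $\alpha$ be the dual solution of the supervised SVM. The matrix $w_{\rm SVM}w_{\rm SVM}^\top$ solves (3) exactly when $\sum_i\alpha_ix_ix_i^\top\preceq I$. Let $m_i$ be the margin of $x_i$ under the SVM trained without it. In the main case $p=o(n\Delta^2)$, we prove that, uniformly in $i$,
$$\alpha_i\approx\frac{(1-m_i)_+}{R},\qquad R\approx p-\#\{\text{support vectors}\}.$$
The identity $\sum_i\alpha_i=\|w_{\rm SVM}\|^2$ then determines $R$ and gives
$$p\max_i\alpha_i\ \to\ \vartheta:=\frac{\gamma(1-b)}{(\gamma-b)^2}.$$
The same number is the limiting norm of $\sum_i\alpha_ix_ix_i^\top$ compressed to $\eta^\perp$. For $\gamma>1$, the inequality $\vartheta<1$ is equivalent to $\gamma>\gamma_\star$.

## 6 Discussion

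### 6.1 Comparison to classical margin-based bounds

The classical argument for transduction controls capacity through the ratio $\max_i\|x_i\|^2/\kappa(z)^2$, which must be small compared with the sample size (Vapnik, 1998). When $p\gg n\Delta^2$, equation (7) below gives $\|G/p-I\|=o(1)$. The ratio is then $(1+o(1))n$ for every labeling, so this argument cannot distinguish between them. Theorem 1 shows that the lower-order differences between the margins still identify the classes at the optimal rate.

### 6.2 Comparison to previous works

**Margin maximization without labels.** Wang, Shen and Pan (2007) give generalization bounds for the transductive SVM. Ben-David et al. (2009) study consistency of low-density separators for a fixed distribution. Karnin et al. (2012) study worst-case computation. None of these gives a recovery threshold or a sharp error exponent in growing dimension.

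**Gaussian mixtures.** The closest results are those of Ndaoud (2022) and Chen and Yang (2021). The optimal rate and the threshold $S=2\log n$ are Ndaoud's. Our contribution is that margin maximization attains them, together with the new threshold $\gamma_\star$. The $K$-means objective is an explicit quadratic form in the labels, as is the Max-Cut objective of Davis et al. (2021) for unknown covariance. The margin is instead the value of a constrained program whose active set changes with the labels. Lelarge and Miolane (2019) compute the semi-supervised Bayes risk for $p\asymp n$ and bounded separation, a regime that we do not treat.

**Techniques.** We split the Gram matrix into a Wishart part and low-rank terms as Wang and Thrampoulidis (2022) do for the supervised SVM. Gordon's inequality is a standard way to bound margins (e.g., Deng et al., 2022). Union bounds over flipped sets and dual certificates are standard in exact recovery (e.g., Abbe et al., 2016), and the leave-one-out scores in Appendix B appear in Ndaoud (2022). The relation between dual variables and leave-one-out margins goes back to the cavity method (Mézard, 1989; Opper and Winther, 2000) and to the span bound of Vapnik and Chapelle (2000). El Karoui (2018) made such expansions rigorous for smooth losses with $p\asymp n$. Appendix D proves one for hard constraints, allowing $p$ to be polynomially smaller than $n$.

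## 7 Future work

Theorem 3 leaves open the cases $p=n^{o(1)}$ and $S\gg\log n$. It also does not say whether rounding recovers the labels in the window $1<\gamma<\gamma_\star$. We do not know whether the restriction on $n/p$ in Theorem 2 is needed. Soft margins, offsets, anisotropic noise and more than two classes are natural further directions.

## Appendix A. Key technical lemmas

Replacing $x_i$ by $y_ix_i$ and $z_i$ by $y_iz_i$ changes neither the margins nor (3). We therefore take $y=\mathbf 1$, so that the $x_i$ are i.i.d. $\mathcal N(\eta,I_p)$. Put $\xi_i=x_i^\top\eta/\Delta\sim\mathcal N(\Delta,1)$, and let $x_i^\perp$ be the component of $x_i$ orthogonal to $\eta$. The $n\times(p-1)$ matrix $X_\perp$ with rows $x_i^\perp$ is standard Gaussian and independent of $\xi$. With $\mathcal S$ the probability simplex, the minimax theorem gives
$$\kappa(z)=\min_{\lambda\in\mathcal S}\Big\|\sum_i\lambda_iz_ix_i\Big\|. \tag{6}$$

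Every $o(\cdot)$ below is bounded by a deterministic sequence, uniformly over the indices, sets and vectors involved. Our claims concern limits of probabilities, so we may pass to subsequences along which $t/\Delta$ and $p/(n\Delta^2)$ converge in $[0,\infty]$. Throughout, $S\to\infty$. This implies $\Delta\to\infty$ and $p=o(n\Delta^4)$.

### A.1 Standard tools

Let $H\in\mathbb R^{k\times d}$, $g\in\mathbb R^k$ and $h\in\mathbb R^d$ have independent standard normal entries, and let $s\ge0$.

**(T1)** With probability at least $1-2e^{-s^2/2}$, every unit vector $\lambda$ satisfies $\big|\|H^\top\lambda\|-\sqrt d\big|\le\sqrt k+s$ (Vershynin, 2018, Section 7.3).

**(T2)** For compact index sets, a continuous function $\psi$ and any real $\theta$,
$$\mathbb P\Big(\min_\lambda\max_u\,\{\lambda^\top Hu+\psi(\lambda,u)\}<\theta\Big)\le2\,\mathbb P\Big(\min_\lambda\max_u\,\{\|\lambda\|h^\top u+\|u\|g^\top\lambda+\psi(\lambda,u)\}\le\theta\Big)$$
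(Gordon, 1985; Thrampoulidis et al., 2015, Theorem 3).

**(T3)** Let $P_n$ be the empirical measure of $n$ i.i.d. samples from a law $P$ on $\mathbb R^p$. With probability at least $1-Ce^{-s}$, every halfspace or slab $A$ satisfies
$$P(A)\le2P_n(A)+C\,\frac{p\log(2+n/p)+s}{n},$$
and the same holds with $P$ and $P_n$ exchanged. This is the relative VC inequality (Boucheron et al., 2005, Theorem 5.1).

**(T4)** Let $V\subset\mathbb R^d$ be nonempty, compact, convex and contained in the centered ball of radius $\delta$. Put $\omega(V)=\mathbb E\sup_{v\in V}h^\top v$. With probability at least $1-e^{-s^2/2}$,
$$\{x:\|x\|\le\omega(V)-\delta(C\sqrt k+s)\}\ \subset\ HV\ \subset\ \{x:\|x\|\le\omega(V)+\delta(C\sqrt k+s)\}.$$
This is the Dvoretzky–Milman theorem. Indeed, $\sup_{\|\lambda\|=1}|\sup_{v\in V}\lambda^\top Hv-\omega(V)|$ has mean at most $C\delta\sqrt k$ (Vershynin, 2018, Theorem 11.2.4) and is $\delta$-Lipschitz in $H$.

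**(T5)** For locally Lipschitz $f$ and $j\ge2$, we have $\|f(h)-\mathbb Ef(h)\|_{L^j}\le C\sqrt j\,\big\|\,\|\nabla f(h)\|\,\big\|_{L^j}$ (Pisier, 1986).

### A.2 The margin of the true labeling

Write
$$G=pI+\Delta^2\mathbf 1\mathbf 1^\top+F,\qquad F=(QQ^\top-pI)+\mathbf 1(Q\eta)^\top+(Q\eta)\mathbf 1^\top .$$
By (T1), with overwhelming probability,
$$\|Q\|\le\sqrt p+2\sqrt n,\qquad\|Q\eta\|\le2\Delta\sqrt n,\qquad\|F\|\le C(\sqrt{np}+n\Delta)=o(n\Delta^2). \tag{7}$$
On this event $\|X\|^2\le2nr^2$. Also, every $z\in\{\pm1\}^n$ with mean $\bar z$ satisfies
$$\frac{\|X^\top z\|^2}{n^2}=\frac pn+\Delta^2\bar z^2+o(\Delta^2),\qquad\frac{\eta^\top X^\top z}{n}=\Delta^2\bar z+o(\Delta^2). \tag{8}$$

**Lemma 2.** *(a) If $p\ge cn\Delta^2$, then $\kappa(y)^2\ge r^2-o(\Delta^2)$ on the event (7).*

*(b) For any $p$ and fixed $\varepsilon\in(0,1/4)$, with high probability $\kappa(y)\ge(1-3\varepsilon)\Delta-t$. If $p\ge n^c$, this holds with overwhelming probability.*

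*Proof.* (a) Here $p\ge\|F\|$ for large $n$. For $\lambda\in\mathcal S$ we have $\|\lambda\|^2\ge1/n$, so
$$\lambda^\top G\lambda\ge\Delta^2+(p-\|F\|)\|\lambda\|^2\ge r^2-\|F\|/n .$$

(b) Apply (T2) to (6), written as $\min_{\lambda\in\mathcal S}\max_{\|u\|=1}\{\lambda^\top Qu+\eta^\top u\}$. The auxiliary problem is $\min_\lambda\{\|\eta+\|\lambda\|h\|+g^\top\lambda\}$.

Split $h$ into its coordinate $h_1$ along $\eta$ and the remainder $h_\perp$. Put $t'=t+\varepsilon\Delta$ and $D=\|(-g-t'\mathbf 1)_+\|$. The auxiliary objective is at least
$$\sqrt{\Delta^2+\|\lambda\|^2\|h_\perp\|^2}-\|\lambda\|\,(|h_1|+D)-t'.$$
For $s\ge0$ and a standard normal $g_1$ we have $\mathbb E(g_1-s)_+^2\le\frac12e^{-s^2/2}$. Hence $\mathbb ED^2\le pe^{-\varepsilon^2\Delta^2/2}=o(p)$. Since $p\ge2$, with high probability $D\le\varepsilon\|h_\perp\|$ and $|h_1|\le\varepsilon\Delta$. The claim follows from $\|\lambda\|\le1$ and the inequality $\sqrt{\Delta^2+x^2}-\varepsilon x\ge\sqrt{1-\varepsilon^2}\,\Delta$.

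If $p\ge n^c$, Gaussian concentration gives $|h_1|+D\le2\varepsilon\|h_\perp\|$ w.o.p. We then use the same inequality with $2\varepsilon$ in place of $\varepsilon$. ∎

### A.3 Localization of competitive hyperplanes

Put $\kappa_n=r-t$ and $\bar x=\frac1n\sum_ix_i$. Under (1), there is a constant $c_0>0$ such that $\kappa_n\ge c_0r\ge c_0\sqrt S$ for large $n$.

**Lemma 3.** *Assume (1). With high probability, $\kappa(y)>0$ and the following holds for every unit vector $u$ with $\hat\kappa:=\min_i|x_i^\top u|\ge\kappa(y)$. After replacing $u$ by $-u$ if necessary,*
$$\hat\kappa=(1+o(1))\kappa_n,\qquad\#\{i:x_i^\top u<0\}=o(n),\qquad\|u-\bar x/r\|=o(1),\qquad\eta^\top u\ge(1-o(1))\sqrt S .$$

*Proof.* Positivity of $\kappa(y)$ follows from Lemma 2(b).

*Case $t=o(\Delta)$.* We have $\kappa(y)^2\ge r^2-o(\Delta^2)$. This follows from Lemma 2(a) if $p\ge cn\Delta^2$, and from Lemma 2(b) if $p=o(n\Delta^2)$. Let $z=\operatorname{sign}(Xu)$, choosing the sign of $u$ so that $\bar z\ge0$. Then
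$$n\hat\kappa\le u^\top X^\top z\le\|X^\top z\|.$$
Comparing with (8) gives $\bar z=1-o(1)$. It also shows that $\hat\kappa^2$ and $\|X^\top z\|^2/n^2$ both equal $r^2+o(\Delta^2)$. This proves the first two claims.

The unit vector $u'=X^\top z/\|X^\top z\|$ satisfies $u^\top u'\ge1-o(\Delta^2/r^2)$, so $\|u-u'\|=o(\Delta/r)$. By (8),
$$\eta^\top u\ge\eta^\top u'-o(\Delta^2/r)=(1-o(1))\sqrt S.$$
Finally, $\|X^\top(z-\mathbf 1)\|\le\|X\|\,\|z-\mathbf 1\|=o(nr)$, so $\|u'-\bar x/r\|=o(1)$.

*Case $\lim t/\Delta\in(0,1)$.* Now $p=o(n)$, and both $r$ and $\sqrt S$ equal $(1+o(1))\Delta$. Choose the sign of $u$ so that $\mu:=\eta^\top u\ge0$. Lemma 2(b) gives $\hat\kappa\ge\Delta-t-o(\Delta)\ge1$.

The slab $\{x:|x^\top u|<\hat\kappa\}$ contains no sample. By (T3), its probability is at most $C(p/n)\log(n/p)=e^{-(1-o(1))t^2/2}$. Integrating the normal density over a unit interval shows that its probability is at least $c\exp\{-((\mu-\hat\kappa)_++1)^2/2\}$. Hence $\mu-\hat\kappa\ge t-o(\Delta)$.

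Since $\mu\le\Delta$, this forces $\mu=(1-o(1))\Delta$ and $\hat\kappa=\Delta-t+o(\Delta)$. By (7), $\|\bar x-\eta\|\le C$. Thus both $u$ and $\bar x/r$ are within $o(1)$ of $\eta/\Delta$. The number of negative inner products is at most $\|Qu\|^2/\mu^2=o(n)$. ∎

When $p\ge cn\Delta^2$, this proof uses only (7), whose bounds pass to submatrices. In that case Lemma 3 holds simultaneously for all the samples obtained by deleting one point.

## Appendix B. Proof of Theorem 1

Fix $0<\varepsilon<\min(c_0,1/4)$, and put
$$\delta=\varepsilon/10,\qquad k_0=n\,e^{-(1-2\varepsilon)^2S/2}.$$
Let $k_1=o(n)$, with $k_1\ge1$, bound the number of negative inner products in Lemma 3. Call $T\subset[n]$ *admissible* if $k:=|T|$ satisfies $\max(1,k_0)\le k\le k_1$. It suffices to show that, with high probability, no vector $u$ as in Lemma 3 has an admissible set of negative inner products.

### B.1 Most points of an admissible set start on the correct side

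Define $e_T=\frac1{nr}\sum_{j\notin T}x_j$, which depends only on the points outside $T$. By (7) and (8), uniformly over $|T|\le k_1$,
$$\|e_T-\bar x/r\|=o(1),\qquad\|e_T\|=1+o(1),\qquad\eta^\top e_T=(1+o(1))\sqrt S. \tag{9}$$

Let $\sigma_i=x_i^\top e_{\{i\}}$. Given the other points, $\sigma_i\sim\mathcal N(\eta^\top e_{\{i\}},\|e_{\{i\}}\|^2)$. Whenever $e_{\{i\}}$ satisfies the last two estimates in (9), the conditional expectation of $(\varepsilon\sqrt S-\sigma_i)_+^2$ is at most $e^{-(1-\varepsilon-o(1))^2S/2}=o(k_0/n)$. By Markov's inequality, with high probability,
$$\sum_{i=1}^n(\varepsilon\sqrt S-\sigma_i)_+^2\le k_0 .$$

For $i\in T$ we have $\sigma_i-x_i^\top e_T=\frac1{nr}\sum_{j\in T\setminus\{i\}}G_{ij}$. As a vector indexed by $T$, this difference has norm at most $(k\Delta^2+2\|F\|)\sqrt k/(nr)=o(\sqrt{Sk})$. Therefore, simultaneously for all admissible $T$,
$$d_T:=(\varepsilon\sqrt S\,\mathbf 1-X_Te_T)_+\quad\text{satisfies}\quad\|d_T\|\le\sqrt{k_0}+o(\sqrt{Sk})=o(\sqrt{Sk}). \tag{10}$$
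Here $X_T$ and $Q_T$ denote the submatrices with rows in $T$.

### B.2 The available margin changes form a ball

For admissible $T$ and a budget $\ell\in[0,\infty]$, define the compact convex set
$$V_T(\ell)=\Big\{v:\ \|v\|\le\delta,\ \ \eta^\top v\ge-\delta\sqrt S,\ \ \|e_T+v\|\le\ell,\ \ x_j^\top(e_T+v)\ge\kappa_n\ \ \forall j\notin T\Big\}.$$
It depends only on the points outside $T$.

Suppose that $V_T(\infty)$ is nonempty, and let $\ell_0$ be the smallest budget for which $V_T(\ell)$ is nonempty. Then $V_T(\ell_0)$ is a single point, so its width $\omega$ is zero. By convexity of the constraints, $\ell\mapsto\omega(V_T(\ell))$ is concave, and hence continuous on $(\ell_0,\infty)$. By compactness it is also continuous at $\ell_0$, and it is constant for large $\ell$. We can therefore choose a budget $\ell_T$, depending only on the points outside $T$, for which one of the following holds:

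- $\ell_T<\infty$ and $\omega(V_T(\ell_T))=\kappa_n\sqrt k$;
- $\ell_T=\infty$ and $\omega(V_T(\ell_T))<\kappa_n\sqrt k$.

Condition on the points outside $T$, and apply (T4) to $Q_T$ with $s=2\sqrt{Sk}$. For large $n$, with probability at least $1-e^{-2Sk}$,
$$Q_TV_T(\ell_T)\subset\big\{x:\|x\|\le(\kappa_n+3\delta\sqrt S)\sqrt k\big\}, \tag{11}$$
and, if $\ell_T<\infty$,
$$Q_TV_T(\ell_T)\supset\big\{x:\|x\|\le(\kappa_n-3\delta\sqrt S)\sqrt k\big\}. \tag{12}$$
For $k\ge k_0$, the number of sets of size $k$ is at most $(en/k)^k\le e^{k(1+S/2)}$. Since $\sum_{k\ge1}e^{k(1-3S/2)}\to0$, with high probability (11) and (12) hold for all admissible $T$ with $V_T(\infty)\ne\emptyset$.

### B.3 Comparing the two labelings

Suppose that $u$ is as in Lemma 3 and that $T=\{i:x_i^\top u<0\}$ is admissible. Put $\hat w=\kappa_nu/\hat\kappa$ and $\hat v=\hat w-e_T$. Lemma 3 and (9) give $\hat v\in V_T(\infty)$. Every $v\in V_T(\infty)$ satisfies, entrywise,
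$$X_T(e_T+v)=X_Te_T+(\eta^\top v)\mathbf 1+Q_Tv\ \ge\ 9\delta\sqrt S\,\mathbf 1-d_T+Q_Tv. \tag{13}$$

Since $X_T\hat w\le-\kappa_n\mathbf 1$, inequalities (13) and (10) give
$$\|Q_T\hat v\|\ge(\kappa_n+9\delta\sqrt S)\sqrt k-\|d_T\|>(\kappa_n+3\delta\sqrt S)\sqrt k .$$
By (11), $\hat v\notin V_T(\ell_T)$. Thus $\ell_T<\|\hat w\|$, and in particular $\ell_T$ is finite.

On the other hand, the vector $(\kappa_n-9\delta\sqrt S)\mathbf 1+d_T$ has norm less than $(\kappa_n-3\delta\sqrt S)\sqrt k$. By (12), it equals $Q_Tv$ for some $v\in V_T(\ell_T)$. By (13), the vector $e_T+v$ has inner product at least $\kappa_n$ with all $n$ points, and its norm is at most $\ell_T$. Hence
$$\kappa(y)\ge\kappa_n/\ell_T>\kappa_n/\|\hat w\|=\hat\kappa,$$
which is a contradiction.

Finally, any labeling with $\kappa(z)\ge\kappa(y)>0$ equals $\pm\operatorname{sign}(Xu)$ for some $u$ as in Lemma 3. Its error is therefore at most $k_0/n$. Since $\varepsilon$ can be taken arbitrarily small, the theorem follows. ∎

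## Appendix C. Proof of Theorem 2

By Theorem 1, we may assume $t\ge(1-o(1))\Delta$. Then $p=o(n)$, $S=(1+o(1))\Delta^2$ and $\log(n/p)=e^{o(\Delta^2)}$. Fix $\varepsilon\in(0,1)$ and put
$$\kappa_0=\frac pn\,e^{(1-\varepsilon)\Delta^2/2}.$$
For large $n$ we have $\kappa_0\le e^{-\varepsilon\Delta^2/4}$.

**A labeling with margin $\kappa_0/2$.** Let $z_i=\operatorname{sign}(\xi_i)$. Given $\xi$, the matrix $H$ with rows $z_ix_i^\perp$ is standard Gaussian. By (6) and the Cauchy–Schwarz inequality,
$$\sqrt{1+\kappa_0^2}\ \kappa(z)\ge\min_{\lambda\in\mathcal S}\max_{\|u\|=1}\big\{\lambda^\top|\xi|+\kappa_0\lambda^\top Hu\big\}.$$
The auxiliary objective in (T2) is
$$\lambda^\top|\xi|+\kappa_0\big(\|\lambda\|\|h\|+g^\top\lambda\big)\ge\kappa_0+\kappa_0\|\lambda\|\big(\|h\|-D\big),\qquad D=\big\|(\mathbf 1-g-|\xi|/\kappa_0)_+\big\|.$$
The density of $|\xi_i|$ on $[0,1]$ is at most $e^{-(\Delta-1)^2/2}$. Splitting according to whether $|\xi_i|\le1$ gives
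$$\mathbb ED^2\le Cn\kappa_0e^{-(\Delta-1)^2/2}+ne^{-(1/\kappa_0-1)^2/2}=o(p).$$
For the second term we used $n/p\le\kappa_0^{-1-2/\varepsilon}$. Thus $D<\|h\|$ with high probability, and (T2) gives $\kappa(z)\ge\kappa_0/2$ with high probability.

**The direction of the maximizer.** Let $u$ be the unit normal of a maximum-margin hyperplane, with $\mu=\eta^\top u\ge0$. The slab $\{x:|x^\top u|<\kappa_0/2\}$ contains no sample and has probability at least $c\kappa_0e^{-\mu^2/2}$. By (T3),
$$e^{-\mu^2/2}\le C\log(n/p)\,e^{-(1-\varepsilon)\Delta^2/2}=e^{-(1-\varepsilon-o(1))\Delta^2/2}.$$
Now apply (T3) to the halfspace $\{x:x^\top u<0\}$. The fraction of samples in it is at most
$$2\bar\Phi(\mu)+Ct^2e^{-t^2/2}\le e^{-(1-\varepsilon-o(1))\Delta^2/2}.$$
Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## Appendix D. Proof of Theorem 3

Put $L=\sqrt{2\log n}$ and $w=w_{\rm SVM}$, which exists with high probability by Lemma 2. Almost surely, no $p+1$ samples lie on an affine hyperplane, and any $p$ or fewer samples are linearly independent. Active constraints are therefore always linearly independent. In particular, there is a unique $\alpha\ge0$ such that
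$$w=\sum_i\alpha_ix_i,\qquad\alpha_i(x_i^\top w-1)=0\ \ \forall i.$$
It has at most $p$ nonzero entries, and $\sum_i\alpha_i=\|w\|^2$.

### D.1 The certificate

**Lemma 4.** *If $\|\sum_i\alpha_ix_i^\perp x_i^{\perp\top}\|<1$, then $ww^\top$ is the unique solution of (3). If $\alpha_i\|x_i\|^2>1$ for some $i$, then $ww^\top$ is not a solution.*

*Proof.* The matrix $\Lambda=\sum_i\alpha_ix_ix_i^\top$ satisfies $\Lambda w=w$. Under the first assumption, its second eigenvalue is below one, by interlacing. Hence $I-\Lambda\succeq0$, with kernel spanned by $w$. Every feasible $W$ satisfies
$$\operatorname{tr}W=\langle W,I-\Lambda\rangle+\sum_i\alpha_ix_i^\top Wx_i\ge\|w\|^2,$$
and equality forces $W=ww^\top$.

Now suppose that $ww^\top$ is optimal. Program (3) is strictly feasible, so it has multipliers $\lambda\ge0$, supported on the active constraints, with $\sum_i\lambda_ix_ix_i^\top\preceq I$ and $\sum_i\lambda_ix_ix_i^\top w=w$. The last equation reads $\sum_i\lambda_ix_i=w$, so $\lambda=\alpha$. Then $\alpha_i\|x_i\|^2\le1$ for all $i$. ∎

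For $B\subset[n]$, let $P_B$ be the Euclidean projection onto
$$\mathcal C_B=\{v:x_j^\top v\ge1\ \ \forall j\notin B\},$$
and let $w_B=P_B(0)$. We write $P_i,w_i$ when $B=\{i\}$, and put $m_i=x_i^\top w_i$. The optimality conditions and the uniqueness of $\alpha$ give
$$w=P_i(\alpha_ix_i),\qquad\alpha_i>0\iff m_i<1. \tag{14}$$
Projections onto convex sets are nonexpansive and monotone. In particular, $\beta\mapsto x_i^\top P_i(\beta x_i)$ is nondecreasing.

### D.2 The case $p\ge cn\Delta^2$

Here $p/n\to\infty$ and $\gamma_\star=1$, so only part (a) needs proof. Lemma 3, applied with point $i$ deleted, gives
$$\|w_i\|=(1+o(1))/r,\qquad\eta^\top w_i/\|w_i\|\ge(1-o(1))\sqrt S$$
for all $i$. Each $q_i^\top w_i/\|w_i\|$ is standard normal, so with high probability all of them exceed $-L$. Since $\gamma>1$, we obtain $m_i\ge c\sqrt S/r$ for all $i$.

Write $x_i=x'+x''$, where $x'$ lies in the span of the other points and $x''$ is orthogonal to that span. Then $P_i(\beta x_i)=\beta x''+P_i(\beta x')$, and $P_i(\beta x')$ lies in the span. If $\alpha_i>0$, then (14) and monotonicity give
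$$1=x_i^\top w\ge\alpha_i\|x''\|^2+m_i .$$
By (T1), all eigenvalues of $X_\perp X_\perp^\top$ equal $p(1+O(\sqrt{n/p}))$, and $\|x''\|^2$ is at least the smallest of them. Consequently,
$$\Big\|\sum_i\alpha_ix_i^\perp x_i^{\perp\top}\Big\|\le\|X_\perp\|^2\max_i\alpha_i\le\Big(1-\frac{c\sqrt S}{r}\Big)\Big(1+C\sqrt{\frac np}\Big).$$
This is less than one for large $n$, because $r^2\le Cp/n$ and $S\to\infty$. Lemma 4 completes this case.

### D.3 The dual variables when $p=o(n\Delta^2)$

From now on $\Delta=(\gamma+o(1))L$, $t=(b+o(1))L$ and $n^c\le p=o(n\log n)$. Note that $b<1<\gamma$.

**Lemma 5.** *With high probability, $\|w\|^{-1}=(\gamma-b+o(1))L$ and, uniformly in $i$,*
$$m_i=\frac{\xi_i}{(\gamma-b)L}+o(1),\qquad p\,\alpha_i=\frac{\gamma}{\gamma-b}\,(1-m_i)_++o(1).$$

*Proof.* Put $\rho=p^{-1/8}$, and let $\tilde O$ hide fixed powers of $\log n$. Steps 1–3 hold with overwhelming probability, so we may take unions over polynomially many choices. We use the following elementary w.o.p. bounds:

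- $\|x_j\|^2=(1+o(1))p$ for each $j$;
- $|x_j^\top x_l|=\tilde O(\sqrt p)$ for $j\ne l$;
- $|x_j^\top v|\le2\|v\|\log n$ when $v$ is independent of $x_j$.

We also use the Gaussian tail estimates, valid for all real $s$,
$$\bar\Phi(s)/\Psi(s)=s_++O(1),\qquad\Psi(s)/\bar\Phi(s)\le C(1+|s|),\qquad|(\log\bar\Phi)'(s)|\le1+|s|. \tag{15}$$

For $|B|\le n/2$ we have
$$\frac1{2\Delta}\le\|w_B\|\le\frac C\Delta .$$
The upper bound follows from $\|w_B\|\le\|w\|$ and Lemma 2(b). The lower bound follows by averaging the constraints, since by (7) the mean of the points outside $B$ has norm at most $2\Delta$. Define
$$\tau_B=\frac{\eta^\top w_B-1}{\|w_B\|},\qquad\tau=\tau_\emptyset,$$
so that $|\tau_B|\le3\Delta$. Given the points outside $B$, the variables $1-x_j^\top w_B$ for $j\in B$ are i.i.d. copies of $\|w_B\|(g-\tau_B)$, where $g\sim\mathcal N(0,1)$. The halfspace $\{x:x^\top w_B<1\}$ contains no point outside $B$. For each fixed $B$, (T3) therefore gives
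$$n\bar\Phi(\tau_B)=\tilde O(p). \tag{16}$$

**Step 1: deleting a block barely moves the solution.** Fix $B$ with $|B|\le2\lceil np^{-3/4}\rceil$. This includes singletons and pairs. By (16) and the Chernoff bound, only $\tilde O(p^{1/4})$ of the violations $(1-x_j^\top w_B)_+$ are nonzero, and each is $\tilde O(1)$. Put
$$v=\frac2p\sum_{j\in B}(1-x_j^\top w_B)_+\,x_j .$$
Then $\|v\|=\tilde O(\rho^2)$, and $x_l^\top(w_B+v)\ge1-\tilde O(\rho^2)$ for every $l\in[n]$. Rescaling $w_B+v$ makes it feasible, so $\|w\|\le\|w_B\|+\tilde O(\rho^2)$. Since $w\in\mathcal C_B$ and $w_B$ is the point of least norm in $\mathcal C_B$,
$$\|w-w_B\|^2\le\|w\|^2-\|w_B\|^2=\tilde O(\rho^2).$$
Hence
$$\|w-w_B\|=\tilde O(\rho),\qquad\tau_B=\tau+\tilde O(\rho). \tag{17}$$

**Step 2: counting active constraints.** Fix $i$ and a deterministic vector $h$ with $\|h\|\le\rho$. Let $N_i(h)$ be the number of constraints of $\mathcal C_i$ that are active at $P_i(h)$. We claim that
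$$N_i(h)=n\bar\Phi(\tau)+\tilde O(\rho p),\qquad\sum_j(1-m_j)_+=n\|w\|\Psi(\tau)+\tilde O(\rho p), \tag{18}$$
with a failure probability bounded uniformly in $h$.

Partition $[n]$ into at most $p^{3/4}$ blocks, with sizes between $\lceil np^{-3/4}\rceil$ and twice that. Let $j\ne i$ lie in block $B$. Constraint $j$ is active at $P_i(h)$ exactly when $x_j^\top P_{\{i,j\}}(h)\le1$.

The vectors $P_{\{i,j\}}(h)$, $w_j$ and $w_B$ do not depend on $x_j$. By (17) and nonexpansiveness, they are within $\tilde O(\rho)$ of one another. So both $x_j^\top P_{\{i,j\}}(h)$ and $m_j$ equal $x_j^\top w_B+\tilde O(\rho)$. The statement about $m_j$ also holds for $j=i$.

Up to the single index $i$, the number of active constraints in $B$ therefore lies between the two counts $\#\{j\in B:x_j^\top w_B\le1\pm\tilde O(\rho)\}$. Given the points outside $B$, these counts are binomial. By (15)–(17), their means are $|B|\bar\Phi(\tau)(1+\tilde O(\rho))=\tilde O(p^{1/4})$. By the Chernoff bound, their deviations are $\tilde O(p^{1/8})$. Summing over the blocks gives the first claim, since $p^{3/4}p^{1/8}=\rho p$.

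For the second claim, replacing each $m_j$ by $x_j^\top w_B$ changes only $\tilde O(p)$ terms of the sum, each by $\tilde O(\rho)$. Within a block, the new terms are conditionally i.i.d. with mean $\|w_B\|\Psi(\tau_B)$ and second moment $\tilde O(p/n)$. They may be truncated at $\log n$ at negligible cost. Bernstein's inequality then gives a deviation of $\tilde O(p^{1/8})$ per block. Finally, $\Psi'=-\bar\Phi$ and (15)–(17) give $n\|w_B\|\Psi(\tau_B)=n\|w\|\Psi(\tau)+\tilde O(\rho p)$. This proves (18).

**Step 3: the response to one point.** Put
$$R=p-n\bar\Phi(\tau),\qquad\beta_0=(\log n)^4/p.$$
We claim that, for all $i$ and all $\beta\in[0,\beta_0]$,
$$x_i^\top P_i(\beta x_i)=m_i+\beta R+\tilde O(\rho). \tag{19}$$

Fix $i$ and $\beta\in(0,\beta_0]$, and condition on the other points. Define
$$f(q)=q^\top\big[P_i(\beta\eta+\beta q)-w_i\big].$$
By nonexpansiveness, the left side of (19) differs from $m_i+f(q_i)$ by at most $\Delta\beta\|x_i\|=\tilde O(p^{-1/2})$. Also $\|\nabla f(q)\|\le\beta(\Delta+2\|q\|)$. Applying (T5) with $j=\lceil\log^2n\rceil$ gives
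$$f(q_i)=\mathbb E_qf(q)+\tilde O(p^{-1/2}),$$
where $q$ is a standard Gaussian vector independent of the whole sample.

Near almost every $h$, the map $P_i$ is the projection onto the affine hull of a face of codimension $N_i(h)$. Its divergence there is $p-N_i(h)$. Gaussian integration by parts gives
$$\mathbb E_qf(q)=\beta\big(p-\mathbb E_qN_i(\beta\eta+\beta q)\big).$$
We have $\|\beta\eta+\beta q\|\le\rho$ w.o.p., so (18) holds at $h=\beta\eta+\beta q$ w.o.p. over $(X,q)$. By Markov's inequality, w.o.p. over $X$ its conditional failure probability is at most $n^{-2}$. Since $0\le N_i\le n$, we get $\mathbb E_qN_i(\beta\eta+\beta q)=n\bar\Phi(\tau)+\tilde O(\rho p)$.

This proves (19) for fixed $\beta$. Both $x_i^\top P_i(\beta x_i)$ and $\beta R$ are $\tilde O(p)$-Lipschitz in $\beta$, so a grid of spacing $p^{-2}$ extends it to all $\beta\in[0,\beta_0]$.

**Step 4: all dual variables are at most $\beta_0$.** By (14) and (19),
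$$1-m_i=\alpha_iR+\tilde O(\rho)\qquad\text{whenever }0<\alpha_i\le\beta_0. \tag{20}$$
At most $\|w\|^2/\beta_0\le p/\log^4n$ indices have $\alpha_i>\beta_0$, and $1-m_i\le\log n$ for every $i$. Summing over $i$ and using (18),
$$n\|w\|\Psi(\tau)\le R_+\|w\|^2+2p/\log^3n .$$

Suppose that $R\le p/\log n$. Then the right side is $O(p/\log^2n)$. But $n\bar\Phi(\tau)\ge p/2$ in this case, so by (15) the left side is at least $cp/\log n$. This contradiction shows that $R>p/\log n$.

Now (19) gives $x_i^\top P_i(\beta_0x_i)>1$ for all $i$. By (14) and monotonicity, $\alpha_i\le\beta_0$. Hence (20) holds for every $i$ with $\alpha_i>0$.

**Step 5: solving for $R$.** Summing (20) and using (18) gives $R\|w\|^2=n\|w\|\Psi(\tau)+\tilde O(\rho p)$. Since $R>p/\log n$ and $\kappa(y)=\|w\|^{-1}\asymp L$,
$$R=(1+o(1))\,\kappa(y)\,n\Psi(\tau),\qquad p=n\bar\Phi(\tau)+R. \tag{21}$$
Because $\Psi(\tau)\ge-\tau$, these equations imply $-\tau\le Cp/(nL)=o(L)$. By (15), they also imply that $\bar\Phi(\tau)$ equals $p/n$ up to powers of $\log n$. Together these facts give $\tau=(b+o(1))L$.

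By definition, $\kappa(y)=\eta^\top w/\|w\|-\tau$, while Lemma 2(b) gives $\kappa(y)\ge(\gamma-b-o(1))L$. Therefore
$$\kappa(y)=(\gamma-b+o(1))L,\qquad\big\|w/\|w\|-\eta/\Delta\big\|=o(1).$$
By (21) and (15), $n\bar\Phi(\tau)/R\to b/(\gamma-b)$. Thus $R/p\to(\gamma-b)/\gamma$.

Finally, the vector $w_i/\|w_i\|-\eta/\Delta$ is independent of $x_i$, and it has norm $o(1)$ by (17). With high probability, for all $i$, its inner product with $x_i$ is at most $\Delta+2L$ times its norm in absolute value. So $m_i=\|w_i\|(\xi_i+o(L))$. Since $\max_i|\xi_i|=O(L)$ with high probability, this gives the formula for $m_i$. The formula for $\alpha_i$ then follows from (14) and (20). ∎

### D.4 Completing the proof

With high probability, $\min_i\xi_i=(\gamma-1+o(1))L$. Lemma 5 therefore gives
$$p\max_i\alpha_i=\vartheta+o(1),\qquad\vartheta=\frac{\gamma(1-b)}{(\gamma-b)^2}.$$
The sign of $1-\vartheta$ is that of $\gamma^2-(1+b)\gamma+b^2$. The larger root of this quadratic is $\gamma_\star$, and the smaller root is at most one. So $\vartheta<1$ if $\gamma>\gamma_\star$, and $\vartheta>1$ if $1<\gamma<\gamma_\star$.

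**Part (b).** Since $\|x_i\|^2=(1+o(1))p$ for all $i$, some $i$ has $\alpha_i\|x_i\|^2>1$. By Lemma 4, the value of (3) is less than $\|w\|^2=\kappa(y)^{-2}$. By Corollary 1.1, $\kappa(y)^{-2}=\min_z\kappa(z)^{-2}$. Lemma 1 transfers the conclusion to (2).

**Part (a).** Fix a small $\varepsilon>0$, and define
$$J_\pm=\{i:\xi_i\le(\gamma-b\pm\varepsilon)L\}.$$
These sets are independent of $X_\perp$. Since $p=n^{1-b^2+o(1)}$, Markov's inequality gives $|J_-|=o(p)$ and $|J_+|\le pn^{3\varepsilon}$ with high probability. We bound the contributions of three groups of points to $\|\sum_i\alpha_ix_i^\perp x_i^{\perp\top}\|$.

*Points outside $J_+$.* Lemma 5 gives $m_i>1$, so $\alpha_i=0$ by (14).

*Points in $J_-$.* By (T1), the corresponding submatrix of $X_\perp$ has squared norm at most $(1+o(1))p$. These points contribute at most $\vartheta+o(1)$.

*Points in $J_+\setminus J_-$.* By Lemma 5, they satisfy $\alpha_i\le C_1\varepsilon/p$, and $\sum_i\alpha_i\le C_1/L^2$, where $C_1$ depends only on $\gamma$ and $b$. Put $N=\lceil p/(\varepsilon L^2)\rceil$. For every unit vector $u$,
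$$\sum_{i\in J_+\setminus J_-}\alpha_i(u^\top x_i^\perp)^2\le\frac{C_1\varepsilon}{p}\ \max_{I\subset J_+,\ |I|\le N}\ \sum_{i\in I}(u^\top x_i^\perp)^2 .$$
For large $n$, there are at most $(epn^{3\varepsilon}/N)^N\le e^{3p}$ such sets $I$. By (T1) with $s=3\sqrt p$ and a union bound, with high probability all the corresponding submatrices have norm at most $5\sqrt p$. These points contribute at most $25C_1\varepsilon$.

In total,
$$\Big\|\sum_i\alpha_ix_i^\perp x_i^{\perp\top}\Big\|\le\vartheta+25C_1\varepsilon+o(1).$$
This is less than one for small enough $\varepsilon$ and large $n$. By Lemma 4, $ww^\top$ is the unique solution of (3). ∎
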